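# Only Hyperbolic Filaments Can Hide a Gaussian Blur

Claude

*Autonomous unpublished manuscript*

**Abstract.** Real filaments bend, and their brightness varies along them. If shape, brightness and the covariance of a Gaussian blur are all unknown, what does the image determine? We answer this for finite networks of curves in any dimension. The true covariance is the greatest one compatible with the image unless the network is a hyperbolic algebraic curve. Every such curve is an exception for a suitable brightness, by Stahl's solution of the Bessis–Moussa–Villani conjecture. Two different networks can share an image only if both consist of straight lines, and we list all such pairs. They include crossings with different angles. The balanced crossing of Sarkar and Baichoo is the limiting case in which the lines do not move. For planar junctions of unknown bounded brightness, we find the local rate at every interior model. From $n$ positions in a fixed window, the lines are estimated at rate $n^{-1/2}$, at rate $n^{-1/4}$, or not at all.

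**Keywords:** identifiability; errors in variables; Gaussian deconvolution; hyperbolic polynomials; BMV conjecture; local minimax rates.

## 1 Introduction

A microtubule is labelled unevenly, the beam that lights it fades toward the edge of the field, and the brightness of a dispersed X-ray spectrum is the very thing being measured. In each case we want the shape of a thin structure whose brightness is as unknown as the blur.

Sarkar and Baichoo (2026) study straight rays of constant brightness. They show that a Gaussian covariance can be lost, at one balanced line or at two, while the rays are still recovered at rate $n^{-1/2}$. Their proof identifies the rays from the far field, so it needs the brightness to stay constant out to infinity. They note that their X-ray data do not satisfy this. Without it, can a change of blur be traded for a change of the filaments themselves?

It can. Take two lines with Gaussian brightness and a diagonal blur:

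$$
\mu_r=\sum_\pm\mathcal N(0,v_\pm v_\pm^\top),\qquad v_\pm=(r,\pm r^{-1}),\qquad \Sigma_r=\operatorname{diag}(3-r^2,\,3-r^{-2}). \tag{1}
$$

For every $r^2\in(1/3,3)$, the image is the sum of the two centered normal densities with variances $3$ and covariance $\pm1$. The lines cross at $90^\circ$ when $r=1$ and at $60^\circ$ when $r^2=\sqrt3$.

We find all such trades. The reason they are rare is analytic. If a second blur is wider in some direction, the cross-sections of the source must depend analytically on position in that direction. Positivity then bounds their growth, and the filament is forced to be algebraic.

**Contributions.**

- *The curves that can hide a blur.* A filament source admits a rival blur that is wider in some direction only if its support is a hyperbolic curve. Every hyperbolic curve occurs (Theorem 1).
- *Two networks, one image.* If the rival source is also a filament, both are straight and have an explicit form (Theorem 2). At a planar junction, the rival lines are the harmonic conjugates of the true ones with respect to a fixed pair of directions (Corollary 3).
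- *Rates.* One estimator attains the sharp local rate at every identifiable interior junction. That rate is $n^{-1/2}$ except on an explicit family, where it is $n^{-1/4}$ (Theorem 4).

**Outline.** Section 2 fixes the model. Sections 3 and 4 classify the ambiguities, and Section 5 gives the rates. All proofs are in Appendix A.

## 2 Model and ambiguity

Fix $D\ge2$, and write $\varphi_\Sigma$ for the centered normal density with covariance $\Sigma\succ0$. A *model* is a pair $(\mu,\Sigma)$, where the source $\mu$ is a nonzero positive measure on $\mathbb R^D$ whose *image* $q=\varphi_\Sigma*\mu$ is finite everywhere.

**Filaments.** A source is a *filament* if it is carried by a Borel set that almost every hyperplane meets in finitely many points. This covers finite unions of rays, lines, algebraic curves and rectifiable arcs of finite length. The brightness is arbitrary, and may vanish or have atoms. Infinite grids are not covered.

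**Observations.** Images are analytic, so two that agree on an open set agree everywhere. Positions observed in a window determine $q$ up to a constant, which can be absorbed in $\mu$. Identifiability from a window is therefore a question about pairs with

$$
\varphi_\Sigma*\mu=\varphi_{\Sigma'}*\mu'. \tag{2}
$$

Throughout, $H=\Sigma'-\Sigma$.

## 3 The curves that can hide a blur

Every $\Sigma'\preceq\Sigma$ solves (2), with $\mu'=\mu*\mathcal N(0,\Sigma-\Sigma')$. This only moves part of the blur into the source. The question is whether there are other solutions.

Call $\Gamma\subset\mathbb R^D$ a *hyperbolic curve* if, in some linear coordinates $(x,y)\in\mathbb R^{D-1}\times\mathbb R$,

$$
\Gamma=\{(\zeta_i(y),y):y\in\mathbb R,\ 1\le i\le N\},
$$

where the points $\zeta_i(y)\in\mathbb R^{D-1}$ may repeat and, for every $\xi\in\mathbb R^{D-1}$,

$$
\prod_{i=1}^N\{t-\xi^\top\zeta_i(y)\}\quad\text{is a polynomial of total degree }N\text{ in }(t,y). \tag{3}
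$$

In the plane these are the real zero sets of hyperbolic polynomials. Equivalently, they are the eigenvalue curves $\det(xI-A-yB)=0$ of real symmetric matrices $A,B$. Hyperbolas and finite unions of full lines qualify. Parabolas, ellipses and networks with a free end do not.

**Theorem 1 (Hyperbolic curves).** *Let $(\mu,\Sigma)$ and $(\mu',\Sigma')$ satisfy (2), with $\mu$ a filament and $\mu'$ arbitrary. Then $\Sigma'\preceq\Sigma$, or the support of $\mu$ is a hyperbolic curve.*

*Conversely, for every hyperbolic curve $\Gamma$ and every $\Sigma\succ0$, there is a filament model $(\mu,\Sigma)$ with support $\Gamma$ that satisfies (2) for some model $(\mu',\Sigma')$ with $\Sigma'\not\preceq\Sigma$.*

Outside these curves, the blur is the greatest Gaussian factor of the image in the Loewner order. No tail or smoothness condition on the brightness is needed.

**Why a trace appears.** In the plane, after a reduction, the converse asks for a function $E(x,y)$ that is the Laplace transform of a positive measure in each variable separately. In $x$, that measure must sit on the eigenvalues of $A+yB$. The natural candidate is

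$$
E(x,y)=\operatorname{tr}e^{x(A+yB)}.
$$

Its positivity in $y$ is exactly what Bessis, Moussa and Villani conjectured and Stahl (2013) proved. For this brightness, the existence of the rival source is thus equivalent to Stahl's theorem for the pairs $(xA,xB)$.

## 4 Two networks, one image

A *thread* is a measure on a full line with density proportional to $e^{-\kappa t^2/2+bt}$. Up to positive constants, the images of threads are the functions $\exp(-x^\top Mx/2+c^\top x)$ for which $\Sigma^{-1}-M$ is positive semidefinite of rank one.

**Theorem 2 (Twin filaments).** *Let two filament models in $\mathbb R^D$ satisfy (2) with $H\ne0$. Then one of the following holds.*

*(i) After exchanging the models if necessary, $H=vv^\top$, the source $\mu'$ lies on finitely many lines parallel to $v$, and $\mu=\mu'*\mathcal N(0,vv^\top)$.*

*(ii) $H$ is indefinite of rank two, and the image is a finite sum*

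$$
q(x)=\sum_k\gamma_k\exp(-x^\top M_kx/2+c_k^\top x),\qquad\gamma_k\in\mathbb R,
$$

*in which every $\Sigma^{-1}-M_k$ and every $\Sigma'^{-1}-M_k$ is positive semidefinite of rank one. Both sources are then finite linear combinations of threads.*

*Conversely, both constructions give solutions of (2) whenever the two sources are positive.*

A single curved piece anywhere in a network therefore determines, among all filament models, the whole network, its brightness and the blur.

A *junction* is a planar source on $L\ge2$ distinct lines through one point, with a bounded density on each line that is not almost everywhere zero.

**Corollary 3 (Twin junctions).** *Two junction models with $H\ne0$ satisfy (2) if and only if $H$ is indefinite and their lines can be matched so that every pair is of one of two kinds:*

1. *$w\,\mathcal N(m,vv^\top)$ and $w\,\mathcal N(m,v'v'^\top)$, with $w>0$ and $vv^\top-v'v'^\top=H$;*
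2. *the same uniformly bright full line twice, with a normal $e$ satisfying $e^\top He=0$.*

**The balanced crossing as a limit.** Write $H=ab^\top+ba^\top$. Up to signs, the pairs of the first kind are

$$
v=(ra+b/r)/\sqrt2,\qquad v'=(ra-b/r)/\sqrt2,\qquad r>0. \tag{4}
$$

So $v$ runs along a hyperbola, and $v'$ is its harmonic conjugate with respect to the asymptotes $a,b$. The two lie in different open sectors, so a line of the first kind in one source is never a line of the other.

As $r\to\infty$ or $r\to0$, the brightness flattens and both directions tend to $a$ or to $b$. These limits are the lines of the second kind, and together they form the balanced crossing of Sarkar and Baichoo (2026, Proposition 2). Its geometry survives because it sits at the two fixed points of the conjugation.

## 5 Rates and the price of an unknown brightness

Let $\mathcal C$ be the class of planar models $\mathfrak m$ with

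$$
\mu=\sum_{j=1}^L\int_{\mathbb R}h_j(t)\,\delta_{p+ta_j}\,dt,\qquad |a_j|=1,
$$

subject to these bounds:

- $2\le L\le L_{\max}$, $|p|\le\bar p$, and the lines meet at angles of at least $\delta>0$;
- $0\le h_j\le\bar h$ and $\int_{-1}^1h_j\ge w_*>0$;
- $\lambda I\preceq\Sigma\preceq\Lambda I$, with $\lambda>0$.

The class is compact when the $h_j$ carry the weak-\* topology of $L^\infty$. A model is *interior* if its bounds by $\bar p,\delta,\bar h,w_*,\lambda,\Lambda$ are strict.

We observe $n$ independent positions with density $\pi=q/\int_Uq$ on a square $U$. The target is the set of lines, each coded as $(a_ja_j^\top,(I-a_ja_j^\top)p)$. The loss $d$ is the best-matching distance between codes, capped at one, and equals one for unequal counts.

A model is *lost* if another model in $\mathcal C$ has the same law and different lines. Corollary 3 lists the possibilities. A model is *critical* if $L=2$ and both lines have brightness

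$$
h_j(t)=e^{-\kappa_jt^2/2+b_jt}\,(w_j^-\mathbf 1_{t<0}+w_j^+\mathbf 1_{t>0}). \tag{5}
$$

It has a *taper* if some $(\kappa_j,b_j)\ne0$, and a *jump* if some $w_j^+\ne w_j^-$.

**Theorem 4 (Local rates).** *There is an estimator, not depending on the true model, for which (a)–(c) hold.*

*(a) On every compact subclass with no lost and no critical model, $\sup\mathbb E\,d=O(n^{-1/2})$.*

*(b) At a critical model with no taper, $\mathbb E\,d=O(n^{-1/2})$.*

*(c) At a critical model with a taper and a jump, $\mathbb E\,d=O(n^{-1/4})$.*

*(d) An interior critical model with a taper and no jump is lost.*

*The orders in (a)–(c) are sharp at every interior model $\mathfrak m$ that they cover. That is, there are $\mathfrak m_n\to\mathfrak m$ in $\mathcal C$ such that, for large $n$, every estimator has risk at least a constant times the stated order at $\mathfrak m$ or at $\mathfrak m_n$.*

Part (a) applies to all junctions whose arms have length at most a fixed bound. Their minimax rate is $n^{-1/2}$ whatever the spectra. Parts (a) and (b) also show that the lines of a uniform junction keep this rate, pointwise, when the estimator is not told that the arms are uniform. Part (c) includes a corner or a T-junction lit by a Gaussian beam.

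**Why the exponent halves.** Move a tapered crossing a distance $\tau$ along a family like (1). Without a jump, the image does not change. With a jump, it changes to first order by the image of a point mass and a dipole at the vertex. An unknown brightness can imitate both. Only a term of order $\tau^2$ remains visible, while the lines have moved by $\tau$.

## 6 Related work

**Errors in variables.** Reiersøl (1950) proved that a line observed with jointly normal errors is identified unless the latent variable is normal. Theorem 2 extends this to networks of curves in any dimension. Schennach and Hu (2013) treat nonlinear curves, with independent errors in the two coordinates. Quadrics and pairs of lines have been fitted under isotropic errors by adjusted least squares (Kukush et al., 2004; Shklyar, 2016). The operator in Appendix A.5 is a local form of that adjustment. Zhao and Ni (2026) use a weak differential identity in a window for homogeneous sources at a known noise level.

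**Deconvolution with unknown noise.** In one dimension, a gap in the source identifies a Gaussian variance (Schwarz and Van Bellegem, 2010). Chakraborty and Nguyen (2026) identify mixtures on affine subspaces under parametric noise such as an isotropic Gaussian. Gassiat et al. (2022) allow unknown noise with independent blocks, for signals with tails lighter than Gaussian. Bariletto et al. (2026) obtain logarithmic rates for an unknown full covariance and compactly supported sources. None of these covers an arbitrary covariance together with arbitrary tails, which is where the ambiguities of Sections 3 and 4 arise. The rate $n^{-1/4}$ from a vanishing first derivative is familiar in finite mixtures (Chen, 1995).

**Exponential sums and hyperbolicity.** With one atom per cross-section, the functional equation in Appendix A.4 is the classical problem of normal conditionals (see Arnold et al., 2001). Entire functions that are exponential sums in one or in each variable were studied by A. L. Ronkin (1978) and L. I. Ronkin (1996). The algebraic steps of Appendices A.2 and A.4 are close to that work. Hyperbolic curves in higher codimension appear in Shamovich and Vinnikov (2018), and Heinävaara (2023) gives another proof of Stahl's theorem. We know of no earlier link between these objects and the identifiability of a blur.

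## 7 Discussion

Curvature limits what a straight-ray fit can estimate, but it helps identification: a curved filament has no filament twin. The hard cases are straight filaments with Gaussian brightness.

Our results concern one Gaussian blur, and do not extend the mixture case of Sarkar and Baichoo's stability theorem. Mixtures have more ambiguities. If $\mu,\mu'$ are centered junctions of unit mass with Gaussian brightness, then $\varphi_\Sigma*\mu'$ and $\varphi_\Sigma*\mu$ are centered finite Gaussian mixtures. By their commutativity argument, these blurs give $\mu$ and $\mu'$ the same image.

Theorem 4 is planar, its estimator is a global fit, and its constants are not explicit. We have not classified all the brightness profiles that hide a blur on a given hyperbolic curve.

## Appendix A. Proofs

### A.1 From images to Laplace transforms

Put $Q=\Sigma^{-1}$, and let $\nu$ be the pushforward of $\varphi_\Sigma(y)\mu(dy)$ under $y\mapsto Qy$. Then

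$$
q(x)=e^{-x^\top Qx/2}\,\mathcal L\nu(x),\qquad\mathcal L\nu(x)=\int e^{x^\top z}\nu(dz).
$$

For fixed $\Sigma$, models correspond one-to-one to nonzero measures $\nu$ with everywhere finite Laplace transform. In particular, $q$ is entire, and $q$ and $\Sigma$ determine $\mu$. The measure $\nu$ is a filament exactly when $\mu$ is, and $\operatorname{supp}\nu=Q\operatorname{supp}\mu$. Equation (2) becomes

$$
\mathcal L\nu(x)=e^{x^\top Gx/2}\,\mathcal L\nu'(x),\qquad G=Q-Q'. \tag{6}
$$

Simultaneous diagonalization of $\Sigma$ and $\Sigma'$ shows that $G$ and $H$ have the same inertia. Under a linear change of the coordinates $z$, the matrix $G$ transforms like a covariance.

Call a functional $\omega$ *good* for a filament $\nu$ if its carrier meets $\{\omega^\top z=s\}$ in a finite set for almost every $s$. By Fubini's theorem, almost every $\omega$ is good.

Completing the square gives the image of a thread. With $V=a^\top Qa+\kappa>0$ and $s=\{a^\top Q(x-p)+b\}/\sqrt V$,

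$$
\int_{\mathbb R}\varphi_\Sigma(x-p-ta)\,e^{-\kappa t^2/2+bt}\,dt=\sqrt{2\pi/V}\;\varphi_\Sigma(x-p)\,e^{s^2/2}. \tag{7}
$$

The integral over $t>0$ has the extra factor $\Phi(s)$, the standard normal distribution function. The quadratic part of (7) is $M=Q-Qaa^\top Q/V$, and $\det M=\kappa\det Q/V$.

### A.2 Cross-sections

Let $\mathcal N_x$ and $\mathcal N_y$ be the standard Gaussian laws on the two factors of $\mathbb R^{D-1}\times\mathbb R$.

**Lemma 5.** *Let $\nu,\nu'$ be nonzero finite positive measures with $\nu*\mathcal N_x=\nu'*\mathcal N_y$, and let the functional $y$ be good for $\nu$. The common measure has an entire density $f$. Put $E=e^{(|x|^2+y^2)/2}f$. There are points $\zeta_i(y)$ satisfying (3) whose curve is $\operatorname{supp}\nu$, and for almost every $y$,*

$$
E(x,y)=\sum_{i=1}^Nh_i(y)\,e^{x^\top\zeta_i(y)},\qquad h_i(y)>0,\quad\zeta_i(y)\text{ distinct}. \tag{8}
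$$

*If $D=2$, then $P(t,y)=\prod_i\{t-\zeta_i(y)\}$ satisfies $P(\partial_x,y)E=0$, and (8) holds with analytic $h_i,\zeta_i$ on some interval.*

*Proof.* The two factorizations give

$$
|\hat f(\xi,\eta)|\le Ce^{-\max(|\xi|,|\eta|)^2/2}, \tag{9}
$$

so $f$ is entire. The $y$-marginal of $\nu$ is a Gaussian convolution and has a positive density. Disintegrating $\nu$ over $y$ gives (8) for almost every $y$, with a finite number of terms $N(y)\ge1$.

Disintegrating $\nu'$ over $x$ shows that $E(x,\cdot)$ is the Laplace transform of a positive measure for almost every $x$. By continuity, for every real $x$,

$$
|E(x,y)|\le E(x,\operatorname{Re}y)\quad(y\in\mathbb C),\qquad E(x,\cdot)\text{ is log-convex on }\mathbb R. \tag{10}
$$

*A meromorphic equation.* Fix a unit vector $\xi$. Put $e(s,y)=E(s\xi,y)$ and $m_k(y)=\partial_s^ke(0,y)$. For almost every real $y$, the $m_k(y)$ are the moments of a positive measure whose atoms are the $\xi^\top\zeta_i(y)$. The Hankel determinant $\det(m_{k+l})_{0\le k,l<r}$ is then positive if there are at least $r$ atoms, and zero otherwise.

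These determinants are entire in $y$. One of them vanishes on a set of positive measure, and hence identically. So the number of atoms equals a constant $N_\xi$ almost everywhere.

Cramer's rule gives a monic polynomial $P_\xi(t,y)$ of degree $N_\xi$ in $t$, with meromorphic coefficients, whose roots are the atoms for almost every real $y$. By analytic continuation, $P_\xi(\partial_s,y)e=0$ identically.

Let $Z\subset\mathbb C$ be the discrete set where the Hankel determinant of size $N_\xi$ or the discriminant of $P_\xi$ vanishes. Off $Z$, the roots $t_i(y)$ are simple and locally analytic, and

$$
e(s,y)=\sum_ik_i(y)\,e^{st_i(y)}.
$$

No $k_i(y)$ vanishes, because the Hankel determinant equals $\prod_ik_i$ times the discriminant.

*Growth of the roots.* For distinct $z_i$ and nonzero $k_i$, almost periodicity gives

$$
\limsup_{s\to+\infty}s^{-1}\log\Bigl|\sum_ik_ie^{sz_i}\Bigr|=\max_i\operatorname{Re}z_i. \tag{11}
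$$

For real $s$, Fourier inversion and (9) give

$$
|f(\mathrm is\xi,y)|\le C\int_0^\infty r^{D-1}e^{(|s|+|\operatorname{Im}y|)r-r^2/2}\,dr.
$$

Multiplying by $|e^{(y^2-s^2)/2}|$ yields

$$
|e(\mathrm is,y)|\le C_y(1+|s|)^{D-1}e^{|s|\,|\operatorname{Im}y|}.
$$

By (11), $|\operatorname{Im}t_i(y)|\le|\operatorname{Im}y|$ off $Z$. At real points outside $Z$, the roots are therefore real and satisfy $|\partial_yt_i|\le1$.

By (10), the function $\ell(y)=\limsup_{s\to+\infty}s^{-1}\log e(s,y)$ is convex on $\mathbb R$. Off $Z$ it equals $\max_it_i(y)$, so it is finite and $1$-Lipschitz. Now (10) and (11) give

$$
\operatorname{Re}t_i(y)\le\ell(\operatorname{Re}y)\le\ell(0)+|y|.
$$

The same argument with $-\xi$ bounds the real parts from below. Hence $|t_i(y)|\le C+2|y|$ on $\mathbb C\setminus Z$. The coefficients of $P_\xi$ have removable singularities, and Liouville's theorem makes $P_\xi$ a polynomial of total degree $N_\xi$.

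*All directions at once.* By Fubini's theorem, almost every $\xi$ separates the points $\zeta_i(y)$ for almost every $y$. Thus $N(y)$ equals a constant $N$ almost everywhere. For these $\xi$, the product in (3) equals $P_\xi$ for almost every $y$.

The coefficient of $t^{N-k}$ in that product is a form of degree $k$ in $\xi$. Interpolating at finitely many such $\xi$ shows that the coefficients of this form agree almost everywhere with polynomials in $y$ of degree at most $k$.

The points $\zeta_i(y)$ are locally bounded, and the product determines them as an unordered tuple. So the tuple extends continuously to every real $y$ and satisfies (3). Since all the weights in (8) are positive, $\operatorname{supp}\nu$ is the whole curve. The assertions for $D=2$ were obtained above with $\xi=1$. ∎

### A.3 Proof of Theorem 1

**Necessity.** Suppose $\Sigma'\not\preceq\Sigma$, so that $G\not\preceq0$. Choose a good $\omega$ with $\omega^\top G\omega=1$, and put $y=\omega^\top z$. Let the coordinates $x$ span the functionals that are $G$-orthogonal to $\omega$.

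In these coordinates $G=\operatorname{diag}(-S,1)$, and after scaling $x$ we have $S\preceq I$. By (6),

$$
\nu*\mathcal N_x=\{\nu'*\mathcal N(0,\operatorname{diag}(I-S,0))\}*\mathcal N_y.
$$

Lemma 5 shows that $\operatorname{supp}\nu$ is a hyperbolic curve. So is its linear image $\operatorname{supp}\mu$.

**Sufficiency.** We use two published theorems.

- *Helton and Vinnikov (2007), in the form of Lewis et al. (2005).* Let $P(t,y)$ be a real polynomial of total degree $N$, monic of degree $N$ in $t$, with only real roots in $t$ for each real $y$. Then $P=\det(tI-A-yB)$ for real symmetric $N\times N$ matrices $A,B$.
- *Stahl (2013).* For Hermitian $A,B$, there is a compactly supported positive measure $\beta$ with $\operatorname{tr}e^{A+yB}=\int e^{yz}\beta(dz)$ for all real $y$. The usual semidefiniteness condition on $B$ is removed by adding a multiple of $I$.

Write $Q\Gamma$ in the form (3). For each $x$, the numbers $x^\top\zeta_i(y)$ are the eigenvalues of a symmetric pencil $A_x+yB_x$. In particular, $|\zeta_i(y)|=O(1+|y|)$. Scale the $x$-coordinates so that $|\zeta_i(y)|\le C+|y|/2$.

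Let $G$ be the matrix that equals $\operatorname{diag}(-I,1)$ in these coordinates. Shortening all basis vectors by a common factor preserves the bound, with a new $C$, and makes $G\prec Q$. Put $Q'=Q-G$. Then $\Sigma'=Q'^{-1}\succ0$ and $\Sigma'\not\preceq\Sigma$.

By Stahl's theorem,

$$
E(x,y):=\sum_ie^{x^\top\zeta_i(y)}=\operatorname{tr}e^{A_x+yB_x}=\int e^{yz}\beta_x(dz).
$$

The positive measures $\beta_x$ depend weakly continuously on $x$, because their Laplace transforms do. Define

$$
\nu=(2\pi)^{(D-1)/2}\int\sum_ie^{(|\zeta_i(y)|^2-y^2)/2}\,\delta_{(\zeta_i(y),y)}\,dy,\qquad\nu'(dx,dz)=\sqrt{2\pi}\,e^{(z^2-|x|^2)/2}\beta_x(dz)\,dx.
$$

Both $\nu*\mathcal N_x$ and $\nu'*\mathcal N_y$ have the density

$$
e^{-(|x|^2+y^2)/2}E(x,y)\le Ne^{-(|x|^2+y^2)/4+C|x|}.
$$

By Tonelli's theorem, $\nu$ and $\nu'$ have everywhere finite Laplace transforms, and (6) holds. The support of $\nu$ is $Q\Gamma$.

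Finally, $\nu$ is a filament. On the hyperplane $\xi^\top x+\eta y=s$, the curve has points only where (3) vanishes at $t=s-\eta y$. For all but finitely many $s$, this is a nonzero polynomial in $y$. Appendix A.1 now supplies the two models. ∎

### A.4 Proofs of Theorem 2 and Corollary 3

**Inertia.** Suppose $G$ is positive definite on a plane of functionals. Perturbing the plane, we may assume it is spanned by a good $\omega$ and some $\omega'$. By (6), the pair $(\omega^\top z,\omega'^\top z)$ has a density under $\nu$. But for almost every value of the first coordinate, the second takes finitely many values, a contradiction.

So $G$ has at most one positive eigenvalue. By symmetry it has at most one negative eigenvalue. Exchange the models if necessary so that it has a positive one.

**Finitely many cosets.** Let $w$ be the class of $z$ modulo the range of $G$. With $G_\pm$ the positive and negative parts of $G$, equation (6) reads

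$$
\nu*\mathcal N(0,G_-)=\nu'*\mathcal N(0,G_+).
$$

Neither convolution changes $w$. So the two $w$-marginals agree, and (6) holds for the restrictions to any Borel set $\{w\in B\}$.

Choose a good $\omega$ with $\omega^\top G\omega>0$. Under every nonzero restriction of $\nu$, the variable $\omega^\top z$ has an everywhere positive density. Hence almost every level set of $\omega$ meets the carrier inside $\{w\in B\}$.

If the $w$-marginal had infinite support, there would be a sequence of disjoint sets $B$ of positive mass. Almost every level set would then meet the carrier in infinitely many points. So $w$ takes finitely many values.

If $G=uu^\top$, both measures lie on finitely many lines parallel to $u$. The Sherman–Morrison formula gives $H=vv^\top$ with $v\parallel\Sigma u\parallel\Sigma'u$. This is case (i), since $q$ and $\Sigma$ determine $\mu$.

**One plane.** Otherwise $G$ has rank two, and we treat each coset separately. Choose coordinates in it with $G=\operatorname{diag}(-1,1)$, with $y$ good for $\nu$ and $x$ good for $\nu'$. This is possible because hyperbolic rotations preserve $G$ and move both coordinate directions with nonzero speed.

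Lemma 5 applies in both directions, to the same function $E$. It gives (8), with analytic terms on an interval. It also gives a polynomial $P'(t,x)$ of total degree $N'$, monic of that degree in $t$, with $P'(\partial_y,x)E=0$.

Substitute (8) into this equation. The functions $e^{x\zeta_i(y)}$ are linearly independent over the polynomials in $x$, so

$$
P'(\partial_y+x\,\partial_y\zeta_i,\ x)\,h_i=0\qquad\text{for every }i. \tag{12}
$$

The coefficient of $x^{N'}$ is $P'_{\rm top}(\partial_y\zeta_i,1)\,h_i$, where $P'_{\rm top}$ is the leading homogeneous part of $P'$. Since $P'_{\rm top}(\cdot,1)$ is monic, $\partial_y\zeta_i$ takes finitely many values. Hence $\zeta_i=\alpha_iy+\beta_i$.

By symmetry, $P'=\prod_l(t-\alpha_l'x-\beta_l')$ with distinct factors. The leading nonzero power of $x$ in the operator (12) now gives

$$
\prod_{l:\,\alpha_l'=\alpha_i}(\partial_y-\beta_l')\,h_i=0.
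$$

The $\beta_l'$ in this product are distinct. So $E$ is a finite real combination of the functions $e^{\alpha xy+\beta x+\beta'y}$, first on a strip and then everywhere.

On the line $x=\alpha y+\beta$, the density of $\nu$ is $e^{(\alpha^2-1)y^2/2}$ times a nonzero exponential sum. It is integrable, so $|\alpha|<1$. Each term of $f$ is therefore a multiple of a normal density with covariance

$$
\frac1{1-\alpha^2}\begin{pmatrix}1&\alpha\\\alpha&1\end{pmatrix}=uu^\top+\begin{pmatrix}1&0\\0&0\end{pmatrix}=u'u'^\top+\begin{pmatrix}0&0\\0&1\end{pmatrix},
$$

where $u=(\alpha,1)/\sqrt{1-\alpha^2}$ and $u'=(1,\alpha)/\sqrt{1-\alpha^2}$. Summing over the cosets gives

$$
\nu=\sum_k\gamma_k\,\mathcal N(c_k,u_ku_k^\top),\qquad\nu'=\sum_k\gamma_k\,\mathcal N(c_k,u_k'u_k'^\top),\qquad u_ku_k^\top-u_k'u_k'^\top=G. \tag{13}
$$

This is case (ii), with $M_k=Q-u_ku_k^\top=Q'-u_k'u_k'^\top$. The converse follows by reading (13) backward in case (ii), and from associativity of convolution in case (i). ∎

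**Proof of Corollary 3.** A junction has nonparallel lines, so case (i) is impossible. Merge equal terms in (13) and drop zero terms. Distinct threads are linearly independent, so every remaining term lies on a line of each source.

In the plane, $u_k^\top G^{-1}u_k=1$. Hence $u_k\parallel u_l$ forces $u_l=\pm u_k$ and $u_l'=\pm u_k'$. Neither source has two parallel lines, so

$$
c_k-c_l\in\mathbb Ru_k\cap\mathbb Ru_k'=\{0\},
$$

and $k=l$. The same holds with the sources exchanged. Each line thus carries exactly one thread, with a positive coefficient, and the terms of (13) match the lines.

A bounded thread has $\kappa>0$, or else $\kappa=b=0$. By (7), matched threads have $\kappa$ of the same sign. If it is positive, they are Gaussian measures. Their images agree exactly when their masses and means agree and $\Sigma+vv^\top=\Sigma'+v'v'^\top$.

If it is zero, both are uniform lines. Their images agree exactly when the lines, the brightnesses and the transverse variances agree. These two equivalences also prove the converse. ∎

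### A.5 Upper bounds in Theorem 4

Let $\|\cdot\|_{-s}$ be the dual norm of the Sobolev space $H_0^s(U)$. Point evaluations are uniformly bounded on $H_0^2(U)$, so the empirical measure satisfies $\mathbb E\|\hat\pi_n-\pi\|_{-2}^2\le C/n$.

The density $\pi$ depends continuously on the model, so the densities of $\mathcal C$ have a finite $1/n$-net. Return the lines of a model whose density is the net point nearest to $\hat\pi_n$. This density $\pi'$ satisfies

$$
\varepsilon:=\|\pi'-\pi\|_{-2}\le2\|\hat\pi_n-\pi\|_{-2}+1/n.
$$

It suffices to prove, for all $\mathfrak m'\in\mathcal C$, that $d\le C\varepsilon$ in (a) and (b) and $d\le C\sqrt\varepsilon$ in (c).

If the bound fails, it fails along a sequence of pairs with $\varepsilon\to0$. By compactness, we may assume that the pairs converge to two models with the same law. Corollary 3 shows that the models in (b) and (c) are not lost. So in all three cases the limits have the same lines.

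By Corollary 3 and (4), the limits also have the same covariance, unless they consist of two uniform full lines. In that case the limit $H_\infty$ of $H$ satisfies $e_j^\top H_\infty e_j=0$ for both unit normals $e_j$.

**An annihilator.** Let $\theta$ collect the vertex, the angles and the covariance. Put

$$
\ell_j(x)=e_j^\top(x-p),\qquad\mathcal T_\theta=\prod_j\ell_j(x+\Sigma\nabla).
$$

The factors commute because $\Sigma$ is symmetric. Since

$$
(x+\Sigma\nabla)(\varphi_\Sigma*\mu)=\varphi_\Sigma*(x\mu),
$$

we have $\mathcal T_\theta\pi=0$ for every brightness. Therefore

$$
\|\mathcal T_{\theta'}\pi\|_{-L-2}=\|\mathcal T_{\theta'}(\pi-\pi')\|_{-L-2}\le C\varepsilon. \tag{14}
$$

Write $\mu_j$ for the part of $\mu$ on line $j$. Then $\mathcal T_{\theta'}q=\varphi_\Sigma*R$, where

$$
R=\sum_j\Bigl(\prod_{i\ne j}T_i\Bigr)T_j\mu_j,\qquad T_j=\ell_j'(x)+(He_j')^\top\nabla. \tag{15}
$$

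The $T_j$ also commute. By analyticity and the Fourier transform, a tempered distribution whose image vanishes on $U$ is zero.

**Noncritical models.** Differentiate (15) in $\theta'$ at $\theta'=\theta$, and denote the derivative by a dot. Since $\ell_j\mu_j=0$,

$$
\dot R=\sum_j\Bigl(\prod_{i\ne j}\ell_i\Bigr)\{\dot\ell_j+(\dot He_j)^\top\nabla\}\mu_j.
$$

Suppose $\dot R=0$. Away from the vertex, the summands have disjoint supports, and the product in summand $j$ does not vanish on line $j$. In coordinates $(t,y)$ along and across that line, $\mu_j=h_j(t)\delta(y)$. The coefficients of $\delta'(y)$ and $\delta(y)$ give

$$
e_j^\top\dot He_j=0,\qquad(a_j^\top\dot He_j)\,\partial_th_j=-\dot\ell_j(p+ta_j)\,h_j\quad\text{on }t\ne0.
$$

If $\dot H\ne0$, the first equation forces $L=2$ and $\dot H\propto a_1a_2^\top+a_2a_1^\top$. Then $a_j^\top\dot He_j\ne0$, and the second equation gives (5) on both lines. So the model is critical.

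At a noncritical model, therefore, $\dot H=0$. The affine function $\dot\ell_j$ then vanishes on a subset of line $j$ of positive length, and so on the whole line. Hence $\dot\theta=0$.

Thus $\theta'\mapsto\mathcal T_{\theta'}\pi$ has an injective derivative at the limit model. This map is smooth in $\theta'$ and is bounded and linear in $\pi$. Far enough along the sequence, it follows that

$$
c|\theta'-\theta|\le\|\mathcal T_{\theta'}\pi-\mathcal T_\theta\pi\|_{-L-2}\le C\varepsilon.
$$

This proves (a).

**Critical models.** Here $\mu$ is fixed. Use affine coordinates in which $\mu_1=h_1(x_1)\delta(x_2)$ and $\mu_2=\delta(x_1)h_2(x_2)$. The form (5), and the presence of a taper or a jump, are unchanged. After rescaling the $\ell_j'$,

$$
T_1=x_2-\alpha_1x_1-\beta_1+\tau_1\partial_1+\sigma_1\partial_2,\qquad T_2=x_1-\alpha_2x_2-\beta_2+\tau_2\partial_2+\sigma_2\partial_1.
$$

Along the sequence, $\alpha_j,\beta_j,\sigma_j\to0$, both $\tau_j$ tend to one limit $\tau_\infty$, and $d\le C\sum_j(|\alpha_j|+|\beta_j|)$. Symmetry of $H$ gives

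$$
\tau_1-\alpha_2\sigma_1=\tau_2-\alpha_1\sigma_2. \tag{16}
$$

Put $\Delta_j=w_j^+-w_j^-$, so that $\partial_th_j=(b_j-\kappa_jt)h_j+\Delta_j\delta$. Define the affine functions

$$
r_j(t)=\tau_j(b_j-\kappa_jt)-\alpha_jt-\beta_j.
$$

Then (15) becomes

$$
R=T_2(r_1\mu_1+\sigma_1\partial_2\mu_1)+T_1(r_2\mu_2+\sigma_2\partial_1\mu_2)+\tau_1\Delta_1T_2\delta_0+\tau_2\Delta_2T_1\delta_0. \tag{17}
$$

All terms lie in one finite-dimensional space of tempered distributions. On this space, the norm of the image in (14) is a norm. So $R=O(\varepsilon)$ in any norm.

Restrict (17) to a small disk about a point of line 1 where $h_1>0$, away from the vertex. Only the first term remains. As a linear map of $(r_1,\sigma_1)\in\mathbb R^3$, it converges to

$$
h_1\{x_1r_1\,\delta(x_2)+(x_1\sigma_1+\tau_\infty r_1)\,\delta'(x_2)+\tau_\infty\sigma_1\,\delta''(x_2)\}.
$$

This map is injective: the first coefficient determines $r_1$, and the second then determines $\sigma_1$. The same holds on line 2. Hence $r_j$ and $\sigma_j$ are $O(\varepsilon)$, and

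$$
\alpha_j=-\tau_j\kappa_j+O(\varepsilon),\qquad\beta_j=\tau_jb_j+O(\varepsilon). \tag{18}
$$

With no taper, this proves (b).

Now suppose there is a jump, say $\Delta_1\ne0$. The first two terms of (17) are $O(\varepsilon)$, so the sum of the last two is also $O(\varepsilon)$. Its coefficient of $\partial_2\delta_0$ is

$$
\tau_1\tau_2\Delta_1+\tau_2\sigma_1\Delta_2.
$$

Thus $\tau_1\tau_2=O(\varepsilon)$. By (16), $\tau_1-\tau_2=O(\varepsilon)$, so $\tau_j=O(\sqrt\varepsilon)$. Equation (18) gives $d=O(\sqrt\varepsilon)$, and Jensen's inequality proves (c). ∎

### A.6 Lower bounds in Theorem 4

The densities are bounded below on $U$. So two of them within $c/\sqrt n$ in supremum norm, with $c$ small, have $n$-fold products within total variation $1/2$. The two-point inequality (Tsybakov, 2009) then bounds the larger risk below by a constant times their distance $d$.

Rotating the source about its vertex by $\tau$ moves the lines by order $\tau$ and the density by $O(\tau)$. This gives the order $n^{-1/2}$ in (a) and (b).

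**A hyperbolic rotation.** Take an interior critical model with a taper. Boundedness of the brightness gives $\kappa_j\ge0$. By (7),

$$
q=\sum_{j=1}^2g_j\{\bar w_j+\bar\Delta_j\Phi(s_j)\},\qquad g_j=\psi\,e^{s_j^2/2},\qquad\psi=\varphi_\Sigma(\cdot-p).
$$

Here $(\bar w_j,\bar\Delta_j)$ is a positive multiple of $(w_j^-,\Delta_j)$, and $s_1,s_2$ are affine coordinates on the plane. Put

$$
s_1^\tau=s_1\cosh\tau+s_2\sinh\tau,\qquad s_2^\tau=s_2\cosh\tau+s_1\sinh\tau.
$$

The difference of their squares does not depend on $\tau$. So $\psi^\tau=g_je^{-(s_j^\tau)^2/2}$ is the same for $j=1,2$. For small $\tau$, it is a multiple of some $\varphi_{\Sigma^\tau}(\cdot-p^\tau)$.

Reading (7) backward shows that

$$
q^\tau=\sum_jg_j\{\bar w_j+\bar\Delta_j\Phi(s_j^\tau)\}
$$

is the image of a critical model whose parameters are smooth in $\tau$.

This model lies in $\mathcal C$ for small $\tau$, because its brightness converges uniformly. That is clear if $\kappa_j>0$. If $\kappa_j=0$, the unchanged function $g_j$ fixes $\kappa_j^\tau=0$ through $\det M_j$. It also fixes the direction, which spans $\ker M_j$, and the rate $b_j=a_j^\top\nabla\log g_j$. The brightness then changes only by a factor tending to one.

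**The lines move.** Say line 1 is tapered. The directions along which $s_1$ is constant are $Q$-orthogonal to $a_1$, so line 1 is $\{\partial_{s_2}\log g_1=0\}$. In the same way, line 1 of the new model is

$$
\{\partial_{s_2}\log g_1=\tanh\tau\;\partial_{s_1}\log g_1\}.
$$

On the original line, (7) gives

$$
a_1^\top\nabla\log g_1(p+ta_1)=\frac{a_1^\top Qa_1}{V_1}\,(b_1-\kappa_1t),
$$

which is not identically zero. So $\partial_{s_1}\log g_1$ does not vanish identically there, and the line moves by at least $c|\tau|$. If there is no jump, then $q^\tau=q$, which proves (d).

**Absorbing the jump.** In general, uniformly on $U$,

$$
q^\tau-q=\frac{\tau\psi}{\sqrt{2\pi}}(\bar\Delta_1s_2+\bar\Delta_2s_1)+O(\tau^2)=\tau\,\varphi_{\Sigma^\tau}(x-p^\tau)\sum_j(c_j+c_j'z_j)+O(\tau^2),
$$

where $z_j=(a_j^\tau)^\top Q^\tau(x-p^\tau)$ and $c_j,c_j'$ are constants.

Adding $\rho(t)\exp\{t^2(a_j^\tau)^\top Q^\tau a_j^\tau/2\}$ to the brightness of line $j$ adds

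$$
\varphi_{\Sigma^\tau}(x-p^\tau)\int e^{tz_j}\rho(t)\,dt
$$

to the image. Choose a side of the vertex on which line $j$ is bright. Take smooth $\rho_0,\rho_1$ supported in the open unit interval on that side, with $\int t^k\rho_i=\mathbf 1_{k=i}$ for $0\le k\le3$. For $\tau>0$, put $\eta=\tau^{1/3}$ and

$$
\rho(t)=-\tau\{c_j\eta^{-1}\rho_0(t/\eta)+c_j'\eta^{-2}\rho_1(t/\eta)\}.
$$

Taylor expansion gives

$$
\int e^{tz_j}\rho(t)\,dt=-\tau(c_j+c_j'z_j)+O(\tau^2),\qquad\|\rho\|_\infty=O(\tau^{1/3}).
$$

The brightness is bounded below near the vertex on the chosen side, so the corrected model lies in $\mathcal C$ for small $\tau$. Its lines are at distance at least $c\tau$ from the original ones, and its density is within $O(\tau^2)$ of $\pi$. Taking $\tau$ to be a small multiple of $n^{-1/4}$ proves that (c) is sharp. ∎
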